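\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\begin{trivlist}
\item[\hskip \labelsep {\bfseries Proof.}]}{\hfill$\triangleleft$\end{trivlist}}

\newcommand{\RR}{\mathbb R}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Periodic High-Gain Observer\\ with Almost Linear Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Lipschitz systems of dimension $n$ in canonical observability form, the observer of Astolfi and Marconi has $2n-2$ states and a gain of order $\ell^2$, where $\ell$ is the high-gain parameter. We obtain the same error bound with $n$ states and a time-periodic gain of order $\ell\log\ell$. The design covers single-output Lipschitz triangular systems, and it does not peak if started at the beginning of a period. For a chain of integrators, the order $\ell\log\ell$ is optimal among Lipschitz observers of any dimension that hold the estimate in their state. If such an observer is also time-invariant, with $N\geq n$ states and a differentiable equilibrium, the optimal power of $\ell$ is $N/(N-n+1)$.
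\end{abstract}

\begin{IEEEkeywords}
Nonlinear observers, high-gain observers, periodic gains, performance limitations.
\end{IEEEkeywords}

\section{Introduction}
This note concerns the size of the gains needed to estimate quickly the state of a system
\begin{equation}\label{sys}
\dot x = A_n x+\varphi(t,x)+d(t)\,,\qquad y=C_nx+\nu(t)\,.
\end{equation}
Here $x\in{\cal X}\subseteq\RR^n$ with $n\geq2$, the output $y$ is scalar, and the disturbance $d$ and the noise $\nu$ are measurable and bounded. The triplet $(A_n,B_n,C_n)$ is in prime form: $A_nx=\col(x_2,\ldots,x_n,0)$, $B_n=\col(0,\ldots,0,1)$ and $C_nx=x_1$. We assume throughout that $\varphi$ agrees on $\cal X$ with a known function $\varphi_s$, measurable and locally bounded in $t$, such that
\begin{equation}\label{lip}
|\varphi_{s,i}(t,x')-\varphi_{s,i}(t,x'')|\leq\bar\varphi\,\max_{k\leq i}|x_k'-x_k''|
\end{equation}
for all $i$, $t$ and $x',x''\in\RR^n$. By Lipschitz extension, $\varphi_s$ exists as soon as $\varphi$ satisfies \eqref{lip} on $\cal X$. The {\it canonical observability form} is the case $\varphi_1=\cdots=\varphi_{n-1}=0$. We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces, and $\|\cdot\|_\infty$ for the supremum over time.

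The classical high-gain observer for \eqref{sys} (see \cite{GHO}, \cite{KP}) is
\begin{equation}\label{hgo}
\dot{\hat x}=A_n\hat x+\varphi_s(t,\hat x)+D_n(\ell)K\,(y-C_n\hat x)\,,
\end{equation}
where $D_n(\ell)=\diag(\ell,\ldots,\ell^n)$ and $A_n-KC_n$ is Hurwitz. For large $\ell$, and while $x$ stays in $\cal X$, it guarantees
\begin{equation}\label{AM}
\|\hat x(t)-x(t)\|\leq c_1\max\big\{\ell^{n-1}\exp(-c_2\ell t)\,E_0,\;R_\ell\big\}\,.
\end{equation}
In this bound $c_1,c_2>0$ do not depend on $\ell$, $E_0$ is the norm of the initial error of the observer state, and
\[
R_\ell=\max\big\{\|\ell^{-1}\Gamma(\ell)d\|_\infty,\;\ell^{n-1}\|\nu\|_\infty\big\}
\]
with $\Gamma(\ell)=\diag(\ell^{n-1},\ldots,\ell,1)$. Raising $\ell$ therefore speeds up convergence and attenuates $d_n$ by a factor of order $1/\ell$. It also requires a coefficient of order $\ell^n$.

Astolfi and Marconi \cite[Proposition 1]{AM} proved that, for the canonical form, \eqref{AM} is achieved by an observer with $2n-2$ states and coefficients of order $\ell^2$. Their design was extended to wider classes of systems in \cite{Wang}, variants were given in \cite{Teel}, and peaking was removed by means of saturations in \cite{AMPT}. The designs of \cite{Wang} and \cite{AMPT} keep the power two and roughly double the dimension. Extra states are also used in \cite{AJZ}, \cite{AZJ}, \cite{TFM} to filter the output injection, and in \cite{AJZ} the filter is selected so as to ease the numerical implementation. The cascade observer of Khalil \cite{Khalil} has parameters of order $\ell$. It is an approximate differentiator, however, and its stages are linked by static gains whose product is of order $\ell^{n-1}$. To our knowledge, it has remained open whether extra states are needed to reduce the gain, and how small the gain can be.

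We answer both questions. In Section~\ref{sec:main} we obtain \eqref{AM} with only $n$ states and a periodic injection gain whose first entry is $O(\ell\log\ell)$ and whose other entries are $O(\ell)$. When the observer is started at the beginning of a period, the peaking factor $\ell^{n-1}$ disappears as well. Section~\ref{sec:lower} gives lower bounds for the chain of integrators and for Lipschitz observers that hold the estimate in their state. The order $\ell\log\ell$ cannot be improved in any dimension. For time-invariant observers with $N\geq n$ states and a differentiable equilibrium, the best order is $\ell^{N/(N-n+1)}$. Hence the observer of \cite{AM} is optimal in that class for its dimension, and one must leave the class to lower the dimension and the power together.

The idea is to make the output error unstable for a short time. A gain of order $\ell\log\ell$ applied for a time $1/\ell$ multiplies that error by a power of $\ell$, after which moderate gains suffice to correct the other components. Amplification by a periodically quenched instability is the principle of Armstrong's super-regenerative receiver \cite{Armstrong}. Periodic coefficients are also a classical tool in stabilisation \cite{Meerkov}, and time-varying high-gain observers of a different kind appear in \cite{Chitour}.

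\section{Main Result}\label{sec:main}
The design rests on a lemma about the linear system
\begin{equation}\label{lin}
\frac{d\eta}{d\tau}=\big(A_n-\kappa(\tau)C_n\big)\eta+\kappa(\tau)\nu+\omega\,,
\end{equation}
with a bounded input $\nu\in\RR$ and an integrable input $\omega\in\RR^n$. We denote its transition matrix by $\Phi$ and, for $\Lambda\geq1$, we set
\[
\|\eta\|_\Lambda=\max\{|\eta_1|/\Lambda,\,|\eta_2|,\ldots,|\eta_n|\}\,.
\]

\begin{lemma}\label{lem}
There is $a\geq1$, depending only on $n$, such that for each $\ell\geq3$ one can find a piecewise continuous $\kappa:[0,4n)\to\RR^n$ and a continuous $\Lambda:[0,4n]\to[1,\infty)$ with the following properties, for $j=1,\ldots,n$.
\begin{itemize}
\item[(a)] $|\kappa_1|\leq a\log\ell$, and $|\kappa_i|\leq a\,\ell^{1-i}$ for $i\geq2$.
\item[(b)] $\Lambda(0)=\Lambda(4j)=1$. On $[0,4j)$ we have $\Lambda\leq\ell^{j-1}$, and $\kappa_i=0$ for $i>j$.
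\item[(c)] For $0\leq\tau_0\leq\tau\leq4n$, every solution of \eqref{lin} satisfies
\[
\|\eta(\tau)\|_{\Lambda(\tau)}\leq a\Big(\|\eta(\tau_0)\|_{\Lambda(\tau_0)}+\|\nu\|_\infty+\!\int_{\tau_0}^\tau\!\|\omega\|\Big).
\]
\item[(d)] $\|\Phi(4j,0)\eta\|\leq(a/\ell)\|\eta\|$ if $\eta_i=0$ for all $i>j$.
\end{itemize}
\end{lemma}

The Appendix proves the lemma by a recursive construction of $\kappa$, which uses only $n$ and $\ell$.

One period of the observer consists of $n$ {\it cycles}, the $j$-th of which runs through $\kappa$ on $[0,4j)$. Precisely, for integers $k\geq0$ let
\[
T=\frac{2n(n+1)}{\ell}\,,\qquad t_{k,j}=kT+\frac{2j(j-1)}{\ell}\,,
\]
so that $t_{k,j+1}-t_{k,j}=4j/\ell$ and $t_{k,n+1}=(k+1)T$. For $j=1,\ldots,n$ and $t\in[t_{k,j},t_{k,j+1})$ put
\begin{equation}\label{K}
K_\ell(t)=D_n(\ell)\,\kappa\big(\ell(t-t_{k,j})\big)\,.
\end{equation}
The observer is
\begin{equation}\label{obs}
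\begin{aligned}
\dot{\hat x}&=A_n\hat x+\varphi_s(t,\check x)+K_\ell(t)\,(y-C_n\hat x)\,,\\
\check x&=\col(y,\hat x_2,\ldots,\hat x_n)\,.
\end{aligned}
\end{equation}
Since $\hat x_1$ also serves as an amplifier, it is replaced by $y$ in the second estimate $\check x$. In the next statement $c_2=1/(4n(n+1))$ and
\[
\beta_\ell(t)=\min\big\{1,\;\sqrt\ell\,\exp(-c_2\,t\,\ell\log\ell)\big\}\,.
\]

\begin{proposition}\label{main}
Consider system \eqref{sys} under assumption \eqref{lip}, and the observer \eqref{K}, \eqref{obs}. There are $c_1>0$ and $\ell^\star\geq3$, depending only on $n$ and $\bar\varphi$, such that the following holds for all $\ell\geq\ell^\star$. The $T$-periodic gain satisfies
\begin{equation}\label{gain}
|K_{\ell,1}(t)|\leq a\,\ell\log\ell\,,\qquad |K_{\ell,i}(t)|\leq a\,\ell\quad(i\geq2)\,.
\end{equation}
For every $\hat x(0)\in\RR^n$, with $E_0=\|\hat x(0)-x(0)\|$, and every $t\geq0$ such that $x([0,t])\subseteq\cal X$,
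\begin{equation}\label{bound}
\|\hat x(t)-x(t)\|\leq c_1\max\{\beta_\ell(t)E_0,\;R_\ell\}\,.
\end{equation}
If moreover $t\geq T$, then for $i=1,\ldots,n$
\begin{equation}\label{comp}
|\check x_i(t)-x_i(t)|\leq c_1\,\ell^{i-n}\max\{\beta_\ell(t)E_0,\;R_\ell\}\,.
\end{equation}
\end{proposition}

Note that $\beta_\ell(t)\leq\beta_\ell(t)^{1/\log\ell}\leq2\exp(-c_2\ell t)$. Thus \eqref{bound} implies \eqref{AM}, even with the factor $\ell^{n-1}$ deleted from the transient term.

\begin{pf}
The bounds \eqref{gain} follow from (a). Below, $c$ stands for positive constants that depend only on $n$ and $\bar\varphi$. Let $e=\hat x-x$ and
\[
\mu=\max\{\|\nu\|_\infty,\|D_n(\ell)^{-1}d\|_\infty\}\,,
\]
so that $R_\ell=\ell^{n-1}\mu$. While $x\in\cal X$,
\[
\dot e=(A_n-K_\ell C_n)e+K_\ell\nu+\Delta-d\,,
\]
where $\Delta=\varphi_s(t,\check x)-\varphi_s(t,x)$ satisfies
\begin{equation}\label{Delta}
|\Delta_i|\leq\bar\varphi\,\max\{\mu,|e_2|,\ldots,|e_i|\}\,.
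\end{equation}

{\it Growth during a cycle.} Consider cycle $j$ of period $k$ in the time $\tau=\ell(t-t_{k,j})\in[0,4j]$. The variables $\eta_i=\ell^{1-i}e_i$ obey \eqref{lin} with $\omega_i=\ell^{-i}(\Delta_i-d_i)$. Fix $m$ with $j\leq m\leq n$, and set $e_{n+1}=\eta_{n+1}=0$. By (b), $\kappa_i=0$ for $i>m$. Hence the truncation
\[
\eta^m=\col(\eta_1,\ldots,\eta_m,0,\ldots,0)
\]
also obeys \eqref{lin}, with $\omega$ replaced by
\[
\omega^m=\col(\omega_1,\ldots,\omega_{m-1},\omega_m+\eta_{m+1},0,\ldots,0)\,.
\]
Define
\[
W_m=\max\big\{\ell^{m-1}\|\eta^m\|_{\Lambda(\tau)},\,|e_{m+1}|,\ldots,|e_n|\big\}\,.
\]
Then $|e_i|\leq\ell^{i-m}W_m$ for $2\leq i\leq m$. Since $\Lambda\leq\ell^{m-1}$, we also have $|e_1|\leq W_m$, and so
\begin{equation}\label{eW}
\|e\|\leq W_m\,.
\end{equation}
By \eqref{Delta}, $|\Delta_i|\leq\bar\varphi(\mu+\ell^{i-m}W_m)$ for $i\leq m$, and $|\Delta_i|\leq\bar\varphi(\mu+W_m)$ for $i>m$. Furthermore $|d_i|\leq\ell^i\mu$ and $\ell^{m-1}|\eta_{m+1}|\leq W_m/\ell$. It follows that
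\begin{align}
\ell^{m-1}\|\omega^m\|&\leq(1+\bar\varphi)\big(W_m/\ell+\ell^{m-1}\mu\big)\,,\label{om}\\
|de_i/d\tau|&\leq(1+\bar\varphi)\big(W_m/\ell+R_\ell\big)\,,\quad i>m\,.\label{tail}
\end{align}
Applying (c) to $\eta^m$ and integrating \eqref{tail}, we find
\[
W_m(\tau)\leq c\big(W_m(\tau_0)+R_\ell\big)+\frac c\ell\int_{\tau_0}^\tau W_m\,.
\]
Gronwall's lemma gives, for $0\leq\tau_0\leq\tau\leq4j$,
\begin{equation}\label{grow}
W_m(\tau)\leq c\big(W_m(\tau_0)+R_\ell\big)\,.
\end{equation}

{\it Progress made by a cycle.} Take $m=j$ and write $\eta^j(4j)$ as the sum of the free response of \eqref{lin} and the response to $(\nu,\omega^j)$ from the zero state. The first is bounded by (d), and the second by (c), \eqref{om} and \eqref{grow}. This yields
\begin{equation}\label{prog}
\ell^{j-1}\|\eta^j(4j)\|\leq\frac c\ell\big(W_j(0)+R_\ell\big)+c\,\ell^{j-1}\mu\,.
\end{equation}
At both ends of a cycle $\Lambda=1$, so there $W_m$ equals the weighted norm
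\[
[e]_m=\max_i\,\ell^{\max\{m-i,0\}}|e_i|\,.
\]
Let $j<n$. Then $\ell^j\mu\leq R_\ell$ and
\[
[e]_{j+1}=\max\{\ell^j\|\eta^j\|,\,|e_{j+1}|,\ldots,|e_n|\}\,.
\]
Multiplying \eqref{prog} by $\ell$, and using \eqref{grow} for the last $n-j$ components, we obtain
\begin{equation}\label{step}
[e(t_{k,j+1})]_{j+1}\leq c\big([e(t_{k,j})]_j+R_\ell\big)\,.
\end{equation}
For $j=n$, inequality \eqref{prog} gives instead
\begin{equation}\label{last}
[e((k+1)T)]_n\leq\frac c\ell\,[e(t_{k,n})]_n+cR_\ell\,.
\end{equation}

{\it Iteration over periods.} We have $[e]_1=\|e\|\leq[e]_n$. By \eqref{step}, $[e(t_{k,j})]_j\leq c(\|e(kT)\|+R_\ell)$ for all $j\leq n$. Combine this with \eqref{eW} and \eqref{grow} for $m=j$, and with \eqref{last}. We get a constant $b$, depending only on $n$ and $\bar\varphi$, such that for $t\in[kT,(k+1)T]$
\begin{align}
\|e(t)\|&\leq b\big(\|e(kT)\|+R_\ell\big)\,,\label{within}\\
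[e((k+1)T)]_n&\leq(b/\ell)\|e(kT)\|+bR_\ell\,.\nonumber
\end{align}
Choose $\ell^\star=\max\{4,b^2\}$, so that $b/\ell\leq\ell^{-1/2}\leq1/2$. By induction,
\begin{equation}\label{iter}
[e(kT)]_n\leq\ell^{-k/2}E_0+2bR_\ell\,,\qquad k\geq1\,.
\end{equation}
For $t\in[kT,(k+1)T]$ we have $k\geq\max\{0,t/T-1\}$, which means $\ell^{-k/2}\leq\beta_\ell(t)$. Now \eqref{within} and \eqref{iter} prove \eqref{bound}.

Finally, \eqref{grow} with $m=n$, used on successive cycles, gives $W_n\leq c([e(kT)]_n+R_\ell)$ throughout period $k$. With \eqref{iter} and $|e_i|\leq\ell^{i-n}W_n$, this proves \eqref{comp} for $i\geq2$. For $i=1$, $|\check x_1-x_1|=|\nu|\leq\ell^{1-n}R_\ell$.
\end{pf}

The absence of peaking relies on a start at the beginning of a period. For a start at an arbitrary time $t_0$, the bound \eqref{AM} still holds with $t-t_0$ in place of $t$. Indeed, initially $W_n\leq\ell^{n-1}\|e(t_0)\|$. Inequalities \eqref{eW} and \eqref{grow} with $m=n$ control the error until the next multiple of $T$, and \eqref{bound} applies from there. The delay costs only a constant factor because $\ell T$ does not depend on $\ell$.

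A gain of power exactly one is obtained by changing the parameter.

\begin{corollary}\label{cor}
In Proposition~\ref{main}, let $\ell=g/\log g$ with $g$ sufficiently large. Then $\|K_\ell\|_\infty\leq a\,g$ and, while $x$ stays in $\cal X$,
\begin{multline*}
\|\hat x(t)-x(t)\|\leq c_1\max\Big\{\min\{1,\sqrt g\exp(-c_2gt/2)\}E_0,\\
g^{n-1}\|\nu\|_\infty,\;\max_{i<n}g^{n-1-i}\|d_i\|_\infty,\;\frac{\log g}{g}\|d_n\|_\infty\Big\}.
\end{multline*}
\end{corollary}

\begin{pf}
Insert $\ell\leq g$ and $g/2\leq\ell\log\ell\leq g$ in \eqref{gain} and \eqref{bound}.
\end{pf}

This recovers \eqref{AM}, with $g$ as high-gain parameter, except for a factor $\log g$ on $d_n$. The next section shows that this factor cannot be avoided.

\section{About the Least Possible Gain}\label{sec:lower}
We consider observers of any dimension $N$ of the form
\begin{equation}\label{gen}
\dot\xi=f(t,\xi,y)\,,\qquad\hat x=L\xi\,,\qquad\xi\in\RR^N\,,
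\end{equation}
with $f$ measurable and locally bounded in $t$, and $\|L\|\leq1$. We call $g>1$ a {\it gain bound} of \eqref{gen} if, for all arguments,
\[
\|f(t,\xi,y)-f(t,\xi',y')\|\leq g\,\big(\|\xi-\xi'\|+|y-y'|\big)\,.
\]
The condition on $L$ holds whenever $\hat x$ consists of components of the state, as in \eqref{hgo}, \eqref{obs} and \cite{AM}. Some such normalisation is necessary. Without it, writing \eqref{hgo} in the variables $\ell^{1-i}\hat x_i$ would reduce its coefficients to $O(\ell)$ just by moving a factor $\ell^{n-1}$ into $L$.

A design for the class \eqref{sys} must handle in particular the chain of integrators
\begin{equation}\label{chain}
\dot x=A_nx+B_nu(t)\,,\qquad y=C_nx\,,
\end{equation}
with $\cal X$ the unit ball and $u=d_n$ unknown. We say that \eqref{gen} has {\it accuracy $\gamma>0$ from $\xi_0$} if, for $x(0)=0$, $\xi(0)=\xi_0$ and every bounded $u$,
\[
|\hat x_n(t)-x_n(t)|\leq\gamma\|u\|_\infty
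\]
while $x$ stays in $\cal X$.

\begin{proposition}\label{lower}
Let $g$ be a gain bound of \eqref{gen}, and set
\[
t_g=\frac{(n-1)\log g-1}{g}\,.
\]
\begin{itemize}
\item[(i)] If \eqref{gen} has accuracy $\gamma$ from some $\xi_0$, then $\gamma\geq t_g$.
\item[(ii)] Let $u=0$ and $x(0)=\epsilon B_n$ in \eqref{chain}. Suppose there are $\xi(0)$ and $t_1>0$ such that $|\hat x_n(t_1)-x_n(t_1)|\leq\epsilon/2$ for all small $\epsilon\geq0$. Then $t_1\geq t_g$.
\end{itemize}
\end{proposition}

\begin{pf}
Let $\xi$ and $\xi'$ start from the same point and be driven by $y=\epsilon t^k/k!$ and $y'=0$, respectively. By Gronwall's lemma,
\begin{align*}
\|\xi(t)-\xi'(t)\|&\leq\int_0^tg\exp(g(t-s))\frac{\epsilon s^k}{k!}\,ds\\
&\leq\epsilon\,g^{-k}\exp(gt)\,.
\end{align*}
In case (i), the choice $u=0$ shows that $y'=0$ produces $\hat x_n\equiv0$. The choice $u=\epsilon>0$ gives $y=\epsilon t^n/n!$ and $x_n=\epsilon t$, and for small $\epsilon$ the state stays in $\cal X$ up to any given time. Therefore $\gamma\geq t-g^{-n}\exp(gt)$ for all $t\geq0$. Take $t=(n-1)(\log g)/g$.

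In case (ii), $y'=0$ produces $\hat x_n(t_1)=0$, whereas $y=\epsilon t^{n-1}/(n-1)!$ produces $\hat x_n(t_1)\geq\epsilon/2$. Therefore $\exp(gt_1)\geq g^{n-1}/2$, which implies $t_1\geq t_g$.
\end{pf}

Take now a family of observers \eqref{gen}, with gain bounds $g_\ell$ and arbitrary dimensions. Suppose each has an initial state $\xi_0$ from which \eqref{AM} holds for \eqref{chain}, with $E_0=\|x(0)\|$. The observers \eqref{hgo}, \eqref{obs} and that of \cite{AM} are of this kind, with $\varphi_s=0$ and $\xi_0=0$. Then (i) applies with $\gamma=c_1/\ell$, and
\begin{equation}\label{liminf}
\liminf_{\ell\to\infty}\frac{g_\ell}{\ell\log\ell}\geq\frac{n-1}{c_1}\,.
\end{equation}
To see this, suppose $g_\ell\leq b\,\ell\log\ell$ with $0<b<(n-1)/c_1$. Then $b\,\ell\log\ell$ is a gain bound too, so $c_1b\log\ell\geq(n-1)\log(b\,\ell\log\ell)-1$. This is false for large $\ell$.

Thus the order $\ell\log\ell$ in Proposition~\ref{main} is optimal. If \eqref{AM} is required only for $d=0$ and $\nu=0$, part (ii) applies with $t_1=\log(2c_1\ell^{n-1})/(c_2\ell)$, and the same argument gives $\liminf g_\ell/\ell\geq c_2$. The power one of Corollary~\ref{cor} is therefore optimal even without disturbances.

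For time-invariant observers the obstruction is stronger and depends on the dimension. We use Chebyshev's inequality \cite{Rivlin}: a monic real polynomial $P$ of degree $k\geq1$ satisfies, on any interval $J$ of length $h$,
\begin{equation}\label{cheb}
\max_{s\in J}|P(s)|\geq2\,(h/4)^k\,.
\end{equation}

\begin{proposition}\label{lti}
Let \eqref{gen} have gain bound $g$ and accuracy $\gamma$ from $\xi_0$. Assume that $f$ does not depend on $t$, vanishes at $(\xi_0,0)$, and is differentiable there. Then $N\geq n$ and
\[
g\geq(24\gamma)^{-N/(N-n+1)}\,.
\]
\end{proposition}

\begin{pf}
Let $F$ and $G$ be the derivatives of $f$ with respect to $\xi$ and $y$ at $(\xi_0,0)$, so that $\|F\|,\|G\|\leq g$. Let $L_n$ be the last row of $L$. The choice $u=0$ gives $L_n\xi_0=0$.

Fix a bounded $u$, let $x$ solve \eqref{chain} from $x(0)=0$, and let $\dot\zeta=F\zeta+Gx_1$ with $\zeta(0)=0$. Under the disturbance $\epsilon u$, the curve $\xi_0+\epsilon\zeta$ satisfies the observer equation up to a residual $o(\epsilon)$, uniformly on bounded intervals. By Gronwall's lemma, it differs from the true solution by $o(\epsilon)$ on such intervals. Dividing the accuracy bound by $\epsilon$ and letting $\epsilon\to0$, we get
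\[
|L_n\zeta(t)-x_n(t)|\leq\gamma\|u\|_\infty\,,\qquad t\geq0\,.
\]
Hence the impulse response from $u$ to $L_n\zeta-x_n$ has $L^1$ norm at most $\gamma$, and its Laplace transform is bounded by $\gamma$ for real $s>0$. In terms of the rational function $H(s)=L_n(sI-F)^{-1}G$, this reads
\begin{equation}\label{low}
|H(s)-s^{n-1}|\leq\gamma s^n\,,\qquad s>0\,.
\end{equation}
Let $P(s)=\det(sI-F)$. The polynomial $HP$ has degree at most $N-1$. By \eqref{low}, it equals $s^{n-1}Z(s)$ for a nonzero polynomial $Z$. In particular $N\geq n$. Moreover, \eqref{low} gives
\begin{equation}\label{PZ}
|H(s)|\geq s^{n-1}/2\,,\qquad|P(s)|\leq2|Z(s)|
\end{equation}
for $s\in J=[0,1/(2\gamma)]$.

On the complex circle $|s|=2g$ we have $\|(sI-F)^{-1}\|\leq1/g$, hence $|H(s)|\leq1$. Since $(2g)^{n-1}/2\geq g>1$, the point $2g$ is not in $J$, and so $J$ lies inside the circle. On the circle $|P(s)|\leq(3g)^N$, whence $|Z(s)|\leq3^Ng^{N-n+1}$. By the maximum principle, this bound holds on $J$. Now \eqref{cheb} and \eqref{PZ} give $(8\gamma)^{-N}\leq3^Ng^{N-n+1}$.
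\end{pf}

With $\gamma=c_1/\ell$, the power of $\ell$ is at least $N/(N-n+1)$. This is $n$ for $N=n$ and $2$ for $N=2n-2$. Under the assumptions of Proposition~\ref{lti}, no observer with fewer states than that of \cite{AM} reaches the power two.

The bound is attained for every $N>n$ too. We use the filtered output injection of \cite{AJZ}, \cite{AZJ}; our only concern is to scale it so that it meets the lower bound. Let $m=N-n$ and $\theta=\ell^{(n-1)/(m+1)}$, let $s^N+p_1s^{N-1}+\cdots+p_N$ be a Hurwitz polynomial, and consider
\begin{equation}\label{filt}
\begin{aligned}
\dot w_1&=\ell\theta\,(y-\hat x_1)-\ell\sum_{k=1}^mp_k\theta^{1-k}w_k\,,\\
\dot w_k&=\ell\theta\,w_{k-1}\,,\qquad k=2,\ldots,m\,,\\
\dot{\hat x}&=A_n\hat x+\varphi_s(t,\hat x)+\theta^{-m}D_n(\ell)\,\bar p\,w_m\,,
\end{aligned}
\end{equation}
where $\bar p=\col(p_{m+1},\ldots,p_N)$.

\begin{proposition}\label{ltiup}
Under assumption \eqref{lip}, the observer \eqref{filt} has a gain bound of order $\ell^{N/(N-n+1)}$. For large $\ell$, and while $x$ stays in $\cal X$, it satisfies \eqref{AM} with $E_0=\|\col(w(0),\hat x(0)-x(0))\|$.
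\end{proposition}

\begin{pf}
The first claim follows from $\ell^n\theta^{-m}=\ell\theta=\ell^{N/(N-n+1)}$. Put $\zeta_k=\theta^{-k}w_k$ and $\eta_i=\ell^{1-i}(\hat x_i-x_i)$. With primes denoting derivatives in $\tau=\ell t$,
\begin{gather*}
\zeta_1'=\nu-\eta_1-\sum_{k=1}^mp_k\zeta_k\,,\qquad\zeta_k'=\zeta_{k-1}\,,\\
\eta'=A_n\eta+\bar p\,\zeta_m+\omega\,,
\end{gather*}
where $\|\omega\|\leq\bar\varphi\|\eta\|/\ell+\mu$ and $\mu=\ell^{1-n}R_\ell$. The matrix $M$ of the linear part does not depend on $\ell$. It describes a negative feedback loop with characteristic polynomial
\[
s^n\Big(s^m+\sum_{k=1}^mp_ks^{m-k}\Big)+\sum_{i=1}^np_{m+i}s^{n-i}\,,
\]
which is the chosen one. Hence $\|\exp(M\tau)\|\leq b\exp(-2\alpha\tau)$ for some $b,\alpha>0$. Let $z=\col(\zeta,\eta)$ and $\ell\geq\max\{1,b\bar\varphi/\alpha\}$. Variation of constants and Gronwall's lemma give
\[
\|z(\tau)\|\leq b\exp(-\alpha\tau)\|z(0)\|+(b/\alpha)\mu\,.
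\]
It remains to use $\|z(0)\|\leq E_0$ and $\|\hat x-x\|\leq\ell^{n-1}\|z\|$.
\end{pf}

Constant gains thus achieve powers arbitrarily close to one, provided the dimension is allowed to grow.

\section{Example: The Van der Pol Oscillator}
With known parameters $\alpha_1,\alpha_2$, the oscillator
\[
\dot x_1=x_2\,,\qquad\dot x_2=-\alpha_1x_1+\alpha_2(1-x_1^2)x_2
\]
with output $y=x_1+\nu$ has the form \eqref{sys} with $n=2$, and satisfies our assumption on any compact set $\cal X$. The procedure of the Appendix can be carried out by hand. Its first stage has $\kappa=0$ on $[0,2)$ and $\kappa=\col(\log\ell,0)$ on $[2,4)$. This carries $\col(0,1)$ to $\col(v,1)$, where
\[
v=2\ell^{-2}+(1-\ell^{-2})/\log\ell>0\,.
\]
The second stage then has $s_2=1$ and $q(\sigma)=1+\vartheta\sigma$, with $\vartheta=1/(1+v)$. Writing $r$ for $\ell t$ modulo $12$, the gain is as follows.
\begin{center}
\begin{tabular}{lll}
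\toprule
$r$ & $K_{\ell,1}$ & $K_{\ell,2}$\\
\midrule
$[0,2)$, $[4,6)$, $[8,9)$ & $0$ & $0$\\
$[2,4)$, $[6,8)$ & $\ell\log\ell$ & $0$\\
$[9,10)$ & $\vartheta\ell^{10-r}-\ell\log\ell$ & $0$\\
$[10,11)$ & $\vartheta(11-r)$ & $\vartheta\ell$\\
$[11,12)$ & $2\ell\log\ell$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The output error is amplified on $[9,10)$, used to correct $\hat x_2$ on $[10,11)$, and quenched on $[11,12)$. The largest coefficient is $2\ell\log\ell$.

When the parameters are unknown, \cite[Section IV]{AM} immerses the oscillator into a canonical form with $n=5$. The next table lists, for that value of $n$, the orders of the gains that yield \eqref{AM}.
\begin{center}
\begin{tabular}{lcl}
\toprule
Observer & States & Gain\\
\midrule
Classical, \eqref{hgo} & $5$ & $\ell^5$\\
Constant gains, \eqref{filt} & $6$ & $\ell^3$\\
Astolfi and Marconi \cite{AM} & $8$ & $\ell^2$\\
Constant gains, \eqref{filt} & $12$ & $\ell^{3/2}$\\
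Periodic gain, \eqref{obs} & $5$ & $\ell\log\ell$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusions}
For single-output Lipschitz triangular systems, a periodic gain of order $\ell\log\ell$ yields the usual high-gain error bound without any extra state. There is no peaking if the observer starts at the beginning of a period. The chain of integrators shows that this order is optimal in the class \eqref{gen}, and that $N/(N-n+1)$ is the optimal power for its time-invariant members with a differentiable equilibrium.

These results concern growth in $\ell$ for fixed $n$. We have not optimised the constants, and those given by the proof of Lemma~\ref{lem} grow quickly with $n$. For noise we have proved worst-case bounds only, and we do not claim for \eqref{obs} the improved high-frequency attenuation of \cite[Proposition 2]{AM}. The best constant in \eqref{liminf} and general multi-output systems are left open.

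\appendix
\subsection{Procedure to construct the gain $\kappa$}
We prove Lemma~\ref{lem} by defining $\kappa$ and $\Lambda$ successively on the {\it stages} $[4(j-1),4j)$, $j=1,\ldots,n$. Let ${\rm v}_1,\ldots,{\rm v}_n$ be the standard basis of $\RR^n$. Stage $j$ steers the single trajectory
\[
\bar\eta(\tau)=\Phi(\tau,0){\rm v}_j
\]
to a point of size $O(1/\ell)$. Throughout, ``bounded'' and $O(\cdot)$ refer to constants depending only on $n$. We assume that (a)--(d) hold for the stages already built, which is no condition for $j=1$.

{\it Definition of stage $j$.} On the earlier stages $\kappa_i=0$ for $i\geq j$. At time $4(j-1)$, therefore, $\bar\eta_j=1$ and $\bar\eta_i=0$ for $i>j$. At that time $\bar\eta$ is bounded, by (b) and (c). The polynomial
\[
p(s)=\sum_{i=1}^j\bar\eta_i(4(j-1))\,\frac{s^{i-1}}{(i-1)!}
\]
thus has bounded coefficients, degree $j-1$, and leading coefficient $1/(j-1)!$. Let $s_j$ be the least maximiser of $|p|$ on $[0,1]$. By \eqref{cheb}, and trivially for $j=1$,
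\[
|p(s_j)|\geq4^{1-j}/(j-1)!\,.
\]
Hence the polynomial $q(\sigma)=p(s_j+\sigma)/p(s_j)$ and all its derivatives are bounded on $[0,2]$, say by $Q$.

Use the local time $\sigma=\tau-4(j-1)-s_j\in[-s_j,4-s_j]$. For $\sigma<0$, set $\kappa=0$ and $\Lambda=1$. For $\sigma\geq0$, define continuous functions $\lambda$ and $\chi$ by
\[
(\lambda,\chi)=
\begin{cases}
(\ell^{(j-1)\sigma},\;1)\,,&0\leq\sigma\leq1\,,\\
(\ell^{j-1},\;2-\sigma)\,,&1\leq\sigma\leq2\,,\\
(\ell^{\,j-1-j(\sigma-2)},\;0)\,,&\sigma\geq2\,.
\end{cases}
\]
Then set $\Lambda=\max\{1,\lambda\}$ and, with right derivatives,
\begin{equation}\label{kappa}
\kappa_1=\frac{\chi q'-\lambda'}{\lambda}\,,\qquad
\kappa_i=-\frac{\chi'\,q^{(i-1)}}{\lambda}\quad(i\geq2)\,.
\end{equation}

{\it Properties (a) and (b).} We have $|\lambda'/\lambda|\leq j\log\ell$, and $\lambda\geq1$ wherever $\chi\neq0$. Thus $|\kappa_1|\leq Q+j\log\ell$. For $i\geq2$, $\kappa_i$ vanishes unless $i\leq j$ and $\sigma\in[1,2)$, where $\Lambda=\lambda=\ell^{j-1}$. Consequently
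\begin{equation}\label{kL}
|\kappa_i|\Lambda\leq Q\,,\qquad|\kappa_i|\leq Q\ell^{1-i}\qquad(i\geq2)\,.
\end{equation}
Clearly $\Lambda\leq\ell^{j-1}$. The stage ends at $\sigma=4-s_j\geq3$, where $\lambda\leq1/\ell$ and so $\Lambda=1$.

{\it Property (c).} Let $h=\chi q'/\lambda$ for $\sigma\geq0$, and $h=0$ for $\sigma<0$. Let $\rho=j\log\ell$ where $\sigma\geq2$ and $\lambda<1$, and $\rho=0$ elsewhere. Then $|h|\leq Q$ and, except at finitely many points,
\[
\kappa_1=h-\Lambda'/\Lambda+\rho\,.
\]
Moreover $\Lambda=1$ wherever $\rho\neq0$. In the variables $z=\col(\eta_1/\Lambda,\eta_2,\ldots,\eta_n)$, with $z_{n+1}=0$, system \eqref{lin} becomes
\begin{align*}
z_1'&=-\rho\,(z_1-\nu)+r_1\,,\\
z_i'&=z_{i+1}-\kappa_i\Lambda z_1+\kappa_i\nu+\omega_i\,,\qquad i\geq2\,,
\end{align*}
where
\[
r_1=(z_2+h\nu+\omega_1)/\Lambda-hz_1+(1/\Lambda)'\nu\,.
\]
Let $\tau_0\leq\tau$ belong to the closed stage. Since $\rho\geq0$,
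\[
\int_{\tau_0}^\tau\rho(s)\exp\Big(-\int_s^\tau\rho\Big)ds\leq1\,,
\]
and variation of constants gives
\[
|z_1(\tau)|\leq|z_1(\tau_0)|+\|\nu\|_\infty+\int_{\tau_0}^\tau|r_1|\,.
\]
On the stage, $1/\Lambda$ takes values in $(0,1]$ and is first nonincreasing, then nondecreasing. Its total variation is therefore at most $2$. Using \eqref{kL} for the other components, we obtain
\begin{multline*}
\|z(\tau)\|\leq\|z(\tau_0)\|+(3+4Q)\|\nu\|_\infty\\
+\int_{\tau_0}^\tau\|\omega\|+(1+Q)\int_{\tau_0}^\tau\|z\|\,.
\end{multline*}
As $\|z\|=\|\eta\|_\Lambda$, Gronwall's lemma proves (c) on the stage with the constant $(3+4Q)\exp(4+4Q)$, which does not depend on $\ell$. Composing this with the estimate on the earlier stages gives (c) on $[0,4j]$.

{\it Property (d).} We claim that, for $\sigma\geq0$,
\begin{equation}\label{traj}
\bar\eta=p(s_j)\,\col\big(\lambda,\;\chi q',\;\ldots,\;\chi q^{(n-1)}\big)\,.
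\end{equation}
Since $\kappa=0$ for $\sigma<0$, at $\sigma=0$ we have $\bar\eta_i=p^{(i-1)}(s_j)$, in agreement with \eqref{traj}. By \eqref{kappa},
\[
\lambda'=\chi q'-\kappa_1\lambda\,,\qquad(\chi q^{(i-1)})'=\chi q^{(i)}-\kappa_i\lambda
\]
for $i\geq2$, and $q^{(n)}=0$. Thus the right-hand side of \eqref{traj} solves \eqref{lin} with zero inputs, which proves the claim.

At the end of the stage $\chi=0$ and $\lambda\leq1/\ell$. Hence $\|\Phi(4j,0){\rm v}_j\|\leq|p(s_j)|/\ell=O(1/\ell)$. For $i<j$,
\[
\Phi(4j,0){\rm v}_i=\Phi(4j,4i)\,\Phi(4i,0){\rm v}_i=O(1/\ell)\,,
\]
by the induction hypothesis and because $\Phi(4j,4i)$ is bounded, by (b) and (c). Property (d) follows by linearity. After $n$ stages, we take for $a$ the largest of the finitely many constants obtained.\hfill$\triangleleft$

\end{document}
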